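# Lower Bounds for ADMM Training of Residual Networks: Exponentially Flat Minimizers and Exact Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Li and Xing bound the convergence rate of their proximal ADMM algorithms for residual networks in terms of an unspecified Kurdyka–Łojasiewicz (KL) exponent. We show that this exponent can be exponentially close to one in the depth, despite the ridge penalty. For every depth $N\ge5$, and for the sigmoid, tanh, sine and cosine activations, we construct a training problem of width 14 with $O(N)$ samples. Its relaxation has a strict local minimizer whose least KL exponent is exactly $1-1/p$, where $p=2\cdot3^{N-4}$. From an open set of primal-dual starting points, both the two- and three-splitting algorithms approach this minimizer at the rate $\Theta(k^{-1/(p-2)})$, which matches the known upper bound. For comparison, the sharp worst case for deep matrix factorization is $p=2N$.

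## I. INTRODUCTION

Residual networks [2] can be trained without backpropagation by treating the hidden states as decision variables. For a network with $N$ layers, of which $L=N-1$ are hidden, Xu, Li and Xing [1] consider the relaxation

$$
f(W,V)=\frac12\|W_NV_L-Y\|^2+\frac\lambda2\sum_{i=1}^N\|W_i\|^2+\frac\mu2\sum_{i=1}^L\|V_i-V_{i-1}-\sigma(W_iV_{i-1})\|^2, \tag{1}
$$

where $V_0=X$. They split (1) in two ways and solve it by proximal alternating direction methods of multipliers, called RADMMs. Let $\Psi^k$ be the iterates, and let $\theta$ be a KL exponent of the augmented Lagrangian $\mathcal L$ at the limit $\Psi^*$. Theorems 2 and 4 of [1] give linear convergence for $\theta=1/2$. For $\theta>1/2$, they give

$$
\|\Psi^k-\Psi^*\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big),\qquad \mathcal L(\Psi^k)-\mathcal L(\Psi^*)=O\big(k^{-\frac1{2\theta-1}}\big). \tag{2}
$$

These bounds hold at every depth. They leave open how $\theta$ depends on the depth, and whether (2) is ever attained.

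A residual block can cube a small signal, since $x-\tanh x=x^3/3+O(x^5)$. A chain of such blocks therefore vanishes to exponential order. The obstacle to using this fact is the ridge penalty, which acts on every weight and forces nonzero residuals at nontrivial stationary points. Exponentially many Taylor coefficients of $f$ must then cancel, while only $O(N)$ data entries can be adjusted.

We obtain these cancellations from the relaxation itself. Its slack variables can inject a signal into the skip connections, and this signal can be rotated together with the output layer at no cost. We let a cubing chain detect the rotation, and we choose the data so that no hidden weight responds to it at a lower order.

Our contributions are the following.

1. We construct strict local minimizers of (1) that are flat to order exactly $p=2\cdot3^{N-4}$, at width 14 with at most $196N$ samples (Theorem 1).
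2. We show that both augmented Lagrangians have least KL exponent $1-1/p$ there (Theorem 2). For sigmoid and tanh problems of this size, $1/(1-\theta)\le2^{O(N^4)}$ at every isolated KKT point (Proposition 3).
3. We prove that both RADMMs attain both bounds in (2) on these problems (Theorems 3 and 4).

These are local worst-case results. The data are specially chosen, $\lambda$ is small, and the minimizers are not claimed to be global. The rate theorems use an open set of primal-dual starting points near the minimizer. We do not prove that the forward-pass initialization of [1] reaches this set.

Section II reviews earlier work, and Section III fixes the setting. Section IV gives the construction, Section V gives the rates, and Section VI concludes. All proofs are in the Appendix.

## II. RELATED WORK

### A. Splitting Methods for Network Training

Carreira-Perpiñán and Wang [3] trained nested models through auxiliary variables. KL-based convergence results are known for block coordinate descent [4], ADMM [1], [5], and general alternating minimization [6]. The rate estimates follow the method of Attouch and Bolte [7] and take the exponent as given.

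### B. KL Exponents of Training Problems

The sharp results that we know of concern linear networks. Josz and Ouyang [8] found the worst-case exponent $3/4$ for two factors. Elhishi, Roux and d'Aspremont [9], whose work is closest to ours, proved that $1-1/(2N)$ is sharp for $N$ unregularized factors. With a ridge penalty, Chen, Jiang and Wang [10] obtain the exponent $1/2$ except at explicit parameter values, where their error bound fails.

In these results, $1/(1-\theta)$ grows at most linearly with the depth. In ours it grows exponentially, with the ridge penalty present. Bottman, Cooper and Lerario [11] study whether regularization makes a network loss a Morse function. Shamir's exponential lower bound [12] concerns the time needed to leave a plateau, rather than the asymptotic rate.

### C. Origins of the Techniques

Iterating powers to obtain exponential Łojasiewicz exponents is classical for polynomials; see Kollár [13]. Ding, Li and Sun [14] choose labels to make prescribed weights locally optimal. Our Proposition 1 is an infinitesimal identifiability statement in the spirit of Fefferman [15]. Proposition 3 is a direct consequence of Gabrielov's estimates [16].

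## III. PRELIMINARIES

### A. Notations

Norms are Euclidean or Frobenius, $\otimes$ is the Kronecker product, and $\odot$ is the entrywise product. The matrix $R_t$ is the planar rotation by $t$. We write $A\asymp B$ if $cB\le A\le CB$ for positive constants $c,C$. For a vector or matrix with 14 rows, the superscripts $\uparrow$ and $\downarrow$ select the first four and the last ten rows.

### B. The Algorithms

The two-splitting formulation introduces $V_N$ with the constraint $c_N:=W_NV_L-V_N=0$. The three-splitting formulation also introduces $U_i$ with $c_i:=W_iV_{i-1}-U_i=0$ for $i\le L$. Let $\mathcal J$ be (1) with these products replaced by the new variables. Then

$$
\mathcal L(\Psi)=\mathcal J+\sum_i\Big(\langle\Lambda_i,c_i\rangle+\frac{\beta_i}2\|c_i\|^2\Big),
$$

where $\Psi$ collects all primal and dual variables.

One iteration minimizes $\mathcal L$ over $W_N,\dots,W_1,V_1,\dots,V_N$ in turn, with $U_i$ placed just before $V_i$ when present. It then sets $\Lambda_i\leftarrow\Lambda_i+\beta_ic_i$. The following blocks carry a proximal term, equal to $\omega/2$ times the squared distance from the current value:

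- $W_1,\dots,W_L$ and $V_1,\dots,V_{L-1}$ in the two-splitting method;
- $U_1,\dots,U_L$ in the three-splitting method.

The parameter $\omega$ may vary with the block and the iteration within a fixed interval $[\underline\omega,\overline\omega]\subset(0,\infty)$. The two-splitting method of [1] also confines the hidden weights to a ball. We take its radius large enough to contain the weights constructed below in its interior. The parallel algorithms of [1] reschedule the same updates, so our results cover them too.

### C. KL Exponents and Activations

**Definition 1.** An analytic function $F$ has *KL exponent* $\theta$ at $x^*$ if $(F(x)-F(x^*))^\theta\le C\|\nabla F(x)\|$ for all $x$ near $x^*$ with $F(x)>F(x^*)$.

**Assumption 1.** As in [1], $\sigma$ is real analytic and $\sigma,\sigma',\sigma''$ are bounded. In addition:

- $1,\sigma,\sigma'$ are linearly independent over the polynomials;
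- some $u_0$ satisfies $\sigma''(u_0)=0$ and $\sigma'(u_0)\sigma'''(u_0)\ne0$.

All four activations named in [1] satisfy this assumption. For sigmoid and tanh, the independence holds because $\sigma$ is transcendental and $\sigma'$ is quadratic in $\sigma$. For sine and cosine it is elementary. Take $u_0=\pi/2$ for cosine and $u_0=0$ otherwise.

From now on, fix such a $\sigma$, a depth $N\ge5$ and any $\mu>0$. Put

$$\nu=\mu/L,\qquad p=2\cdot3^{N-4},\qquad \lambda=180\delta^2,$$

where $\delta>0$ will be small.

## IV. HARD TRAINING PROBLEMS

We use slacks as coordinates. For an input $x$ and slacks $e=(e_1,\dots,e_L)$, set

$$
v_0=x,\qquad v_i=v_{i-1}+\sigma(W_iv_{i-1})+e_i,\qquad \mathcal O(W,x,e)=W_Nv_L.
$$

The passage from $V$ to the slacks is an analytic change of variables. A sample $(x,y)$ contributes $\frac12\|r\|^2+\frac\mu2\|e\|^2$ to $f$, where $r=\mathcal O-y$.

### A. The Network

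Divide the 14 channels into groups $A_1,A_2,B,C$ of sizes $4,4,1,5$. Let $P_0\in\mathbb R^{2\times4}$ have orthonormal rows orthogonal to $(1,1,1,1)$ and $(1,2,3,4)$. We use the following linear coordinates of a state $v$:

- $a_l=P_0v_{A_l}\in\mathbb R^2$ for $l=1,2$, written together as $a=Pv\in\mathbb R^4$;
- $b=v_B$;
- orthonormal functionals $z,\tau_0,\tau_1,\tau_2$ of $v_C$ that vanish on the all-ones vector.

Complete $P$ to an orthogonal matrix by $Q\in\mathbb R^{10\times14}$, with $b,z,\tau_0,\tau_1,\tau_2$ among the rows of $Q$.

We define the weights $W^*$ through their preactivations. In a layer $i<L$, all neurons of $A_l$ receive $\tau_l+\xi_{i,l}z$, and all neurons of $C$ receive $\xi_{i,3}z$. The neuron $B$ receives $h_i+\xi_{i,4}z$, where

$$
h_1=0,\qquad h_2=u_0\tau_0+(a_1+a_2)_1,\qquad h_i=u_0\tau_0-\frac{b-(i-3)\sigma(u_0)\tau_0}{\sigma'(u_0)}\quad(3\le i<L).
$$

The numbers $\xi_{i,l}$ are chosen in Proposition 1. In layer $L$, the eight neurons of $A_1\cup A_2$ receive $z,2z,\dots,8z$, and all other neurons receive $z$. Finally, let

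$$
M_0=\sqrt\nu\,\mathrm{diag}(\sqrt2I_2,I_2),\qquad T_t=\mathrm{diag}(R_t^{\mathsf T},R_t^{\mathsf T}),\qquad W_N(t)=\begin{pmatrix}T_tM_0P\\ Q\end{pmatrix},
$$

and $W_N^*=W_N(0)$.

Without slack, every hidden layer preserves $z,\tau_0,\tau_1,\tau_2$, and the layers $i<L$ preserve $a$. Layer $L$ adds to $a$ a bounded function $H(z)$ with $H(0)=H'(0)=0$. Writing $D_i=\mathrm{diag}\,\sigma'(W_i^*v_{i-1})$, we obtain

$$
P(I+D_iW_i^*)=P\qquad\text{for all }i\le L\text{ when }z=0. \tag{3}
$$

The $N-4$ layers $3\le i<L$ form the cubing chain. When $z=0$ and $\tau_0=1$, they act on $b$, up to a constant shift, by the $(N-4)$-fold iterate $\varphi$ of

$$b\mapsto b+\sigma\big(u_0-b/\sigma'(u_0)\big)-\sigma(u_0).$$

This map vanishes to order exactly three at $0$. Hence $\varphi$ vanishes to order exactly $p/2$.

Split the weights orthogonally into

$$K=W_NP^{\mathsf T},\qquad w=(W_1,\dots,W_L,W_NQ^{\mathsf T}).$$

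Let $\Omega=\{x:a(x)+H(z(x))=0\}$. This is the set of inputs for which $a(v_L)=0$ at $W^*$ without slack.

**Proposition 1 (Proof in Appendix A).** The $\xi_{i,l}$ and at most $196N-56$ points $\bar x_j\in\Omega$ can be chosen so that the Jacobians $J_j=\partial_w\mathcal O(W^*,\bar x_j,0)$ have no common nonzero kernel vector.

### B. The Training Data

We first define sixteen samples, called *probes*. They are indexed by $q\in\{\pm(1,0),\pm(0,1)\}$ and by the four vectors $\alpha$ in the following table, where $\gamma_0=\sigma'(u_0)/19$.

| Type | $\alpha$ | $\sigma'(\tau_1)$ | $\sigma'(\tau_2)$ |
|---|---|---|---|
| signal | $(12,-1)$ | $\gamma_0$ | $16\gamma_0$ |
| signal | $(-1,12)$ | $19\gamma_0$ | $\gamma_0$ |
| signal | $(7,4)$ | $\gamma_0$ | $\gamma_0$ |
| locking | $(2,-2)$ | $\gamma_0$ | $\gamma_0$ |

Suitable $\tau_l=\tau_l(\alpha)$ exist by the intermediate value theorem, because $\inf|\sigma'|=0$. All signal probes have $\alpha_1+\alpha_2=11$. Moreover,

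$$
\sum_{\text{signal }\alpha}\alpha_l\,\sigma'(\tau_l)=0\quad(l=1,2),\qquad \sum_{\alpha,q}(\alpha\otimes q)(\alpha\otimes q)^{\mathsf T}=\mathrm{diag}(396I_2,330I_2). \tag{4}
$$

The input of a probe has these values of $\tau_1,\tau_2$, together with $\tau_0=1$ and

$$
b=\begin{cases}-\sigma(0)-\sigma(u_0+11\delta q_1/L)&\text{for a signal probe},\\ -\sigma(0)-\sigma(u_0)+b^\sharp&\text{for a locking probe}.\end{cases}
$$

Here $b^\sharp$ is a fixed number with $\varphi'(b^\sharp)\ne0$. All other coordinates of the input are zero. Give the probe the slacks

$$e_i(t)=\frac\delta LP^{\mathsf T}(\alpha\otimes R_tq),\qquad i\le L.$$

Its label has $y^\uparrow=\delta(M_0+\nu M_0^{-1})(\alpha\otimes q)$, and $y^\downarrow$ is the value of $Qv_L$ at $t=0$.

With the output layer $W_N(t)$, the residual of a signal probe in the output that reads $b$ is

$$
\varepsilon_q(t)=\varphi\Big(\sigma\big(u_0+11\delta(R_tq)_1/L\big)-\sigma\big(u_0+11\delta q_1/L\big)\Big).
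$$

For $q=(0,1)$, the argument of $\varphi$ has a simple zero at $t=0$. Thus, for fixed $\delta$, the vector $\varepsilon(t)$ of these twelve residuals satisfies

$$\|\varepsilon(t)\|^2\asymp t^p. \tag{5}$$

Let $g$ denote $f$ with these twelve squared residuals removed. The remaining samples are chosen to balance the gradient of $g$.

**Proposition 2 (Proof in Appendix B).** For small $\delta$, one can add one *anchor* sample for each $\bar x_j$ and eight *balancing* samples, all with fixed slacks, so that the following holds. Let $\Gamma(t)$ consist of the hidden weights of $W^*$, the output layer $W_N(t)$ and all the slacks. Along $\Gamma$, the function $g$ is constant,

$$\nabla_wg=O(\delta\|\varepsilon(t)\|)$$

uniformly in $\delta$, and all other partial derivatives of $g$ vanish.

### C. Flatness and KL Exponents

**Theorem 1 (Flatness, proof in Appendix C).** For every sufficiently small $\lambda>0$, the above problem has width 14 and at most $196N$ samples. In suitable analytic coordinates $(t,s)$ centered at $\Gamma(0)$, with $t\in\mathbb R$,

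$$f=f^*+t^p+\|s\|^2.$$

In particular, $\Gamma(0)$ is a strict local minimizer and an isolated critical point. The $t$-axis is tangent to $\Gamma$.

Let $\Psi^*$ be the corresponding KKT point of either splitting.

**Theorem 2 (KL exponent, proof in Appendix D).** For both splittings and all penalty parameters, the least KL exponent of $\mathcal L$ at $\Psi^*$ is

$$\theta=1-\frac1{2\cdot3^{N-4}}.$$

The same holds for the regularized Lagrangian $\mathcal L_R^{3s}$ used in [1].

**Proposition 3 (Proof in Appendix D).** Let $\sigma$ be sigmoid or tanh, and let (1) have $m$ scalar variables. For arbitrary data, $\mathcal L$ has a KL exponent at most $1-2^{-O(m^2)}$ at every isolated KKT point.

Our problems have $m=O(N^2)$. At this size, the worst value of $\log\frac1{1-\theta}$ at isolated KKT points therefore lies between $\Omega(N)$ and $O(N^4)$.

## V. CONVERGENCE RATES OF RADMMs

A large exponent does not by itself imply slow convergence, because the iterates could avoid the flat direction. The next lemma excludes this for an open set of starting points.

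**Lemma 1 (Proof in Appendix E).** Suppose that $\mathcal L=f^*+t^p+\mathcal B(s)$ in analytic coordinates centered at $\Psi^*$, where $\mathcal B$ is a nondegenerate quadratic form. Suppose that an iteration admits numbers $E_k$ satisfying the following, with a fixed constant $C$, whenever the iterates up to $\Psi^k$ lie in a fixed neighborhood of $\Psi^*$:

- (a) $\|\Psi^{k+1}-\Psi^k\|\le C\|\nabla\mathcal L(\Psi^k)\|$ for $k\ge0$;
- (b) $\|\Psi^{k+1}-\Psi^k\|^2+\|\nabla\mathcal L(\Psi^{k+1})\|^2\le C(E_k-E_{k+1})$ for $k\ge1$;
- (c) $t_{k+1}^p\le E_{k+1}\le\mathcal L(\Psi^{k+1})-f^*+C\|\Psi^{k+1}-\Psi^k\|^2$ for $k\ge0$.

Then, for some $\eta>0$, every start with $\|s_0\|<\eta|t_0|$ and $|t_0|<\eta$ gives

$$|t_k|\asymp k^{-1/(p-2)},\qquad \|s_k\|^2=o(t_k^p).$$

### A. Two-Splitting RADMM

**Theorem 3 (Exact rate, proof in Appendix F).** Let $\lambda$ be sufficiently small, depending on $\sigma,N,\mu,\underline\omega$, and let $\beta_N>1$ as in [1]. There is an open set of starting points, with $\Psi^*$ in its closure, from which the two-splitting RADMM satisfies, as $k\to\infty$,

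$$
\|\Psi^k-\Psi^*\|\asymp\|W_N^k-W_N^*\|\asymp k^{-\frac1{p-2}},\qquad \mathcal L(\Psi^k)-\mathcal L(\Psi^*)\asymp k^{-\frac p{p-2}}. \tag{6}
$$

This holds for every sequence of proximal parameters in $[\underline\omega,\overline\omega]$.

### B. Three-Splitting RADMM

**Theorem 4 (Exact rate, proof in Appendix F).** On the same problems, if all $\beta_i$ are sufficiently large, the conclusion of Theorem 3 holds for the three-splitting RADMM.

Substituting $\theta=1-1/p$ in (2) gives exactly the powers in (6). Reaching distance $\epsilon$ from the limiting weights takes $\Theta(\epsilon^{-(2\cdot3^{N-4}-2)})$ iterations. At depth 10, the error decays as $k^{-1/1456}$. At depth 40, the largest tested in [1], the decay exponent is below $10^{-17}$.

## VI. CONCLUSION

The sublinear rates of [1] are attained, and their exponent can deteriorate exponentially with the depth. Consequently, no bound $O(k^{-1/\mathrm{poly}(N,n)})$ on the weights, where $n$ is the number of samples, holds from all starting points, even at constant width. No bound $O(k^{-1-c})$ on the objective values holds with $c>0$ independent of the depth. It remains open whether the same degeneracy occurs at global minimizers, or for the ridge-penalized problem without relaxation.

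## VII. APPENDIX

### A. Proof of Proposition 1

Parametrize $\Omega$ by $Qx\in\mathbb R^{10}$, so that $z$ is a coordinate.

**Lemma 2.** Let $\mathcal F$ be a finite-dimensional space of analytic functions on $\Omega$, and let $h$ be analytic. For all large $\xi$, an identity

$$F_0+F_1\sigma(h+\xi z)+F_2\sigma'(h+\xi z)=0,\qquad F_i\in\mathcal F,$$

forces $F_0=F_1=F_2=0$.

*Proof.* Suppose that nonzero triples exist for a sequence $\xi_n\to\infty$. Zero sets of nonzero analytic functions have measure zero. Hence there is a line parallel to the $z$-axis on which none of the triples vanishes identically.

The restriction of $\mathcal F$ to this line has a basis $f_j=z^{m_j}(1+O(z))$ with distinct $m_j$. Expand the $n$th triple in the functions $\xi_n^{m_j}f_j$, and scale it so that the largest coefficient has modulus one. Put $z=\zeta/\xi_n$ and pass to a subsequence on which the coefficients converge. In the limit,

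$$p_0(\zeta)+p_1(\zeta)\sigma(h_0+\zeta)+p_2(\zeta)\sigma'(h_0+\zeta)=0,$$

where $h_0$ is a constant and the polynomials $p_i$ are not all zero. This contradicts Assumption 1. ∎

*Choice of the $\xi_{i,l}$.* Let $\mathcal F_0$ be spanned by the products of $1$ or a coordinate of $x$ with one of $1,\sigma(kz),\sigma'(kz)$, for $1\le k\le8$. List the four preactivations of each layer $i<L$ as $u_1,u_2,\dots$, in order of depth. Each has the form $h+\xi z$, where $h$ depends only on earlier choices. Choose the $\xi$ of $u_j$ by applying Lemma 2 to $\mathcal F_{j-1}$, and put

$$\mathcal F_j=\mathcal F_{j-1}+\mathcal F_{j-1}\sigma(u_j)+\mathcal F_{j-1}\sigma'(u_j).$$

By descending induction, the products $\prod_j\phi_j$ with $\phi_j\in\{1,\sigma(u_j),\sigma'(u_j)\}$ satisfy no nontrivial linear relation with coefficients in $\mathcal F_0$.

Also, $1,z,\sigma(z),\dots,\sigma(8z)$ are linearly independent. Indeed, $\sigma$ is not a polynomial, so a relation gives $\sum_kc_kk^j=0$ for infinitely many $j$, and all $c_k$ vanish. Therefore $z$ and the components of $H$ are independent, and $\Omega$ spans $\mathbb R^{14}$.

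*Injectivity.* Let a variation $\dot W$ with $\dot W_NP^{\mathsf T}=0$ leave the output unchanged to first order on all of $\Omega$. With $\Xi=(W_N^*)^{-1}\dot W_N$, this means

$$
\sum_{i=1}^L(I+D_LW_L^*)\cdots(I+D_{i+1}W_{i+1}^*)D_i\dot W_iv_{i-1}+\Xi v_L=0.
$$

Expand each $v_i$ as $x$ plus the activations of layers $1,\dots,i$. Every resulting monomial contains at most one factor from each layer. By the independence just proved, the identity remains true when arbitrary values are substituted for the $\sigma(u_j)$ and $\sigma'(u_j)$. Setting all of them to zero gives

$$D_L\dot W_Lx+\Xi\big(x+\sigma(W_L^*x)\big)=0. \tag{7}$$

Next, set the derivatives in one layer $i<L$ to one and all the others to zero. Subtracting (7) gives $(I+D_LW_L^*)\dot W_ix=0$. The matrix $W_L^*$ reads only $z$, which layer $L$ preserves, so $(D_LW_L^*)^2=0$. Hence $\dot W_i=0$.

Now take one row of (7), with preactivation $kz$, and differentiate it along any of the nine coordinates other than $z$. Since $\sigma'(kz)$ is nonconstant, the corresponding rows of both $\dot W_L$ and $\Xi$ vanish in these directions. As $\Xi P^{\mathsf T}=0$, the row reduces to

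$$\sigma'(kz)\big(c_1z-\langle c_2,H(z)\rangle\big)+c_3z=0.$$

Thus $c_1\sigma'(kz)+c_3\to0$ as $z\to\infty$. Averaging in $z$ gives $c_3=0$, because $\sigma$ is bounded. Independence of $z$ and $H$ then gives $c_1=0$ and $c_2=0$.

We conclude that $\dot W=0$. Since $w$ has dimension $196N-56$, that many points of $\Omega$ suffice. ∎

### B. Proof of Proposition 2

*Step 1: the probes.* Along $\Gamma$, a probe has $z=0$ and $a(v_i)=(i\delta/L)\,\alpha\otimes R_tq$. The coordinates of $Qv_i$ other than $b$ do not depend on $(t,q)$. For a locking probe, neither does $b$. For a signal probe, $b(v_i)$ does not depend on $\alpha$.

The residual of a probe in $g$ is therefore constant:

$$r^\uparrow=-\nu\delta M_0^{-1}(\alpha\otimes q),\qquad r^\downarrow=0.$$

By (3), the gradient of $\frac12\|r\|^2$ with respect to each $e_i$ is $-\nu\delta P^{\mathsf T}(\alpha\otimes R_tq)=-\mu e_i(t)$. So the slacks of the probes are stationary.

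For $i<L$, the probes contribute

$$-\nu\delta\sum_{\alpha,q}\alpha_l\,\sigma'(\tau_l)\,P_0^{\mathsf T}R_tq\,v_{i-1}^{\mathsf T}$$

to the rows $A_l$ of $\nabla_{W_i}g$, and nothing to the other rows. We evaluate this sum on each coordinate of $v_{i-1}$.

- A coordinate independent of $q$ gives zero, because $\sum_qq=0$.
- The coordinate $b$ of the signal probes gives zero, by (4).
- The coordinates $a$ give $\delta^2$ times a constant, because $\sum_q(R_tq)(R_tq)^{\mathsf T}=2I$.

For $i=L$, the factor $\sigma'(\tau_l)$ becomes $\sigma'(0)$, so the second cancellation is unavailable. However, $b(v_{L-1})$ equals a constant plus $\varepsilon_q(t)$, and so it contributes $O(\delta\|\varepsilon\|)$. For the same reason, the gradient $\sum r(Qv_L)^{\mathsf T}$ with respect to $W_NQ^{\mathsf T}$ is $O(\delta\|\varepsilon\|)$.

In total, the probes contribute $\delta^2\gamma+O(\delta\|\varepsilon(t)\|)$ to $\nabla_wg$. Here $\gamma$ is independent of $\delta$ and $t$, and it has no component in $W_NQ^{\mathsf T}$. By (4), their contribution to $\nabla_Kg$ has lower block zero and upper block

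$$-\nu\delta^2\,T_t\,\mathrm{diag}(396I_2,330I_2)M_0^{-1}. \tag{8}$$

*Step 2: samples with prescribed residuals.* Given $\bar x\in\Omega$ and a small $r\in\mathbb R^{14}$, solve the following equations at $W^*$:

$$
Qx=Q\bar x,\qquad \mu e+\partial_e\mathcal O^{\mathsf T}r=0,\qquad M_0a(v_L)=r^\uparrow.
$$

At $r=0$ they hold with $(x,e)=(\bar x,0)$. The Jacobian in $(e,a(x))$ is block triangular there, with diagonal blocks $\mu I$ and $M_0$. Hence there is a solution that is analytic in $r$.

Set $y=\mathcal O-r$. The resulting sample has stationary slacks and $y^\uparrow=0$. It contributes $r(r^\uparrow)^{\mathsf T}M_0^{-1}$ to $\nabla_Kg$, and it contributes

$$G_{\bar x}(r)=\partial_w\mathcal O(W^*,\bar x,0)^{\mathsf T}r+O(\|r\|^2)$$

to $\nabla_wg$.

For the anchors, take $(\bar x,r)=(\bar x_j,\delta^2\rho_j)$. For the balancing samples, take $(\bar x,r)=(0,\pm\delta S_m)$, where $S_m$ runs over the columns of a matrix $S\in\mathbb R^{14\times4}$. By (8) and $\lambda=180\delta^2$, the equation $\nabla_Kg(\Gamma(0))=0$ reads

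$$
2S(S^\uparrow)^{\mathsf T}+\delta^2\sum_j\rho_j(\rho_j^\uparrow)^{\mathsf T}=\begin{pmatrix}\nu\,\mathrm{diag}(36I_2,150I_2)\\0\end{pmatrix}. \tag{9}
$$

Solve the upper block by a positive definite square root, and then solve the lower block, which is linear in $S^\downarrow$. This gives an analytic $S(\delta,\rho)$. At $\delta=0$ it is independent of $\rho$, and $S^\downarrow=0$.

The equation $\nabla_wg(\Gamma(0))=0$, divided by $\delta^2$, is

$$
\delta^{-2}\Big[\sum_jG_{\bar x_j}(\delta^2\rho_j)+\sum_{m,\pm}G_0(\pm\delta S_m)\Big]+\gamma+180w^*=0.
$$

The left side is analytic at $\delta=0$, because the linear terms of each $\pm$ pair cancel. At $\delta=0$ it equals $\sum_jJ_j^{\mathsf T}\rho_j$ plus a constant. This affine map is onto by Proposition 1, so the implicit function theorem gives an analytic solution $\rho(\delta)$. Thus $\nabla g(\Gamma(0))=0$.

*Step 3: rotation.* The added samples have $y^\uparrow=0$. Their terms in $g$, like the ridge term, are therefore invariant under $W_N^\uparrow\mapsto T_tW_N^\uparrow$. The probe terms are constant along $\Gamma$ by Step 1, so $g$ is constant along $\Gamma$.

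The gradient of the invariant terms with respect to $W_N^\uparrow$ is multiplied by $T_t$, and their other partial gradients are unchanged. Their $K$-gradient thus cancels (8) for all $t$. Their total gradient with respect to $W_N^\uparrow Q^{\mathsf T}$ vanishes at $t=0$, since the probes contribute nothing there, and hence it vanishes for all $t$. Only the term $O(\delta\|\varepsilon(t)\|)$ of Step 1 remains. ∎

### C. Proof of Theorem 1

There are at most $(196N-56)+24\le196N$ samples. Rescale by $w=w^*+\delta\hat w$ and $e=\delta\hat e$, leaving $K$ unscaled.

The data are analytic in $\delta$. At $\delta=0$, every input lies in $\Omega$ and every residual vanishes, whatever the value of $K$. Hence each $r/\delta$ is analytic in $(\delta,\hat w,K,\hat e)$, including at $\delta=0$. The same is then true of $\hat g_\delta=\delta^{-2}g$. The rescaled curve $\hat\Gamma_\delta$ is also analytic in $\delta$, and its velocity does not depend on $\delta$.

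**Lemma 3.** The Hessian of $\hat g_0$ at $\hat\Gamma_0(0)$ is positive semidefinite, and its kernel is contained in the line spanned by $\hat\Gamma_0'(0)$.

*Proof.* Let dots denote $\delta$-derivatives at $0$, and write $M=K^\uparrow$. At $\delta=0$, each rescaled residual is linear in $(\hat w,\hat e,\dot x,\dot y)$. Its coefficients depend only on $K$ and on the limiting input.

The anchors have $\dot x=\dot y=0$. The other samples come in pairs with the same limiting input and opposite $(\dot x,\dot y)$. Write the slacks of a pair as $\bar e\pm\tilde e$. By the parallelogram law, the terms of the pair split into an even part in $(\hat w,\bar e)$ and an odd part in $(\tilde e,\dot x,\dot y)$. By (3), we obtain $\hat g_0=\text{const}+\mathcal A+\mathcal R$, where

$$
\mathcal A=90\|M\|^2+\sum_{\text{paired samples}}\Big(\frac12\Big\|M\Big(a(\dot x)+\sum_iP\tilde e_i\Big)-\dot y^\uparrow\Big\|^2+\frac\mu2\sum_i\|P\tilde e_i\|^2\Big).
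$$

Here the two members of a pair use opposite $\tilde e$. The remainder $\mathcal R$ is a positively weighted sum of squares of functions that vanish at $\hat\Gamma_0(0)$. These functions are:

- the residuals and slacks of the anchors;
- the even residuals and the $\bar e$;
- $K^\downarrow$ and the $Q\tilde e_i$;
- the lower entries of the odd residuals that are retained in $g$.

*The term $\mathcal A$.* This is a strictly convex quadratic in the $P\tilde e_i$. The probes have $a(\dot x)=0$, and the balancing samples have $\dot y^\uparrow=0$. By (3) and Step 2 of Appendix B, the latter satisfy $\mu\dot e_i=-P^{\mathsf T}M_0\dot r^\uparrow$ and $a(\dot x)=(M_0^{-1}+M_0/\nu)\dot r^\uparrow$. Equations (4) and (9) then give

$$\sum\dot y^\uparrow(\dot y^\uparrow)^{\mathsf T}=\nu C_y,\qquad \sum a(\dot x)a(\dot x)^{\mathsf T}=C_x,$$

with $C_y=\mathrm{diag}(1782I_2,1320I_2)$ and $C_x=\mathrm{diag}(162I_2,600I_2)$. Minimizing $\mathcal A$ over the slacks leaves

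$$
\Phi(M)=90\|M\|^2+\tfrac12\mathrm{tr}\big[(I+MM^{\mathsf T}/\nu)^{-1}(\nu C_y+MC_xM^{\mathsf T})\big].
$$

Near $M_0$, use the polar decomposition $M=\sqrt\nu\,(G-I)^{1/2}\Theta$, with $\Theta$ orthogonal. Let $\Pi_1,\Pi_2$ be the projections onto the two coordinate blocks, and put

$$Z=C_y-\Theta C_x\Theta^{\mathsf T}=1158I+462\Pi_1-438\,\Theta\Pi_2\Theta^{\mathsf T}\succ0.$$

Up to an additive constant, $2\Phi/\nu$ equals

$$
180\,\mathrm{tr}\,G+\mathrm{tr}(G^{-1}Z)=\big\|\sqrt{180}\,G^{1/2}-G^{-1/2}Z^{1/2}\big\|^2+2\sqrt{180}\,\mathrm{tr}\,Z^{1/2}.
$$

Let $\phi_1,\phi_2$ be the principal angles between the ranges of $\Pi_2$ and $\Theta\Pi_2\Theta^{\mathsf T}$. In a basis adapted to these two planes, $Z$ has two $2\times2$ blocks. They have trace $2340$ and determinants

$$d_l=1620\cdot720+438\cdot462\sin^2\phi_l.$$

Hence $\mathrm{tr}\,Z^{1/2}=\sum_l(2340+2\sqrt{d_l})^{1/2}$ exceeds its value at $\Theta=I$ by at least $c(\phi_1^2+\phi_2^2)$.

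The angles control the distance of $\Theta$ from the block-diagonal rotations. The squared norm controls $G-(Z/180)^{1/2}$, and $(Z/180)^{1/2}=\mathrm{diag}(3I_2,2I_2)+O(\|\phi\|)$. Therefore, near $M_0$,

$$
\Phi(M)-\Phi(M_0)\ge c\,\mathrm{dist}(M,\mathcal T)^2,\qquad \mathcal T=\{\mathrm{diag}(R_{t_1}^{\mathsf T},R_{t_2}^{\mathsf T})M_0\}.
$$

On $\mathcal T$, the minimizing slacks of a probe are $P\tilde e_i=(\alpha_1R_{t_1}q,\alpha_2R_{t_2}q)/L$. Those of a balancing sample are constant. The point $\hat\Gamma_0(0)$ corresponds to $t_1=t_2=0$, so it locally minimizes both $\mathcal A$ and $\mathcal R$. The Hessian is thus positive semidefinite.

*The kernel.* A null vector annihilates the differential of every function listed for $\mathcal R$. Its components in the anchor slacks, $\bar e$, $K^\downarrow$ and $Q\tilde e_i$ therefore vanish. The anchor residuals then give $J_j\hat w=0$ for all $j$, so $\hat w=0$.

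The remaining components are tangent to the above family of minimizers of $\mathcal A$, with some velocity $(t_1',t_2')$. Consider the locking probe with $q=(0,1)$. Only layer 2 transmits $a$ to $b$, so its $b$-residual has derivative

$$-\frac2L\,\sigma'(u_0)\,\varphi'(b^\sharp)\,(t_1'-t_2').$$

This must vanish. Hence $t_1'=t_2'$, and the null vector is a multiple of $\hat\Gamma_0'(0)$. ∎

*Completion of the proof.* Use the local coordinates $\hat\Gamma_\delta(t)+s$, with $s\perp\hat\Gamma_0'(0)$. By Lemma 3 and continuity, the Hessian of $\hat g_\delta$ in $s$ is uniformly positive definite for small $(\delta,t,s)$.

Put $\chi=\|\varepsilon(t)\|/\delta$. By Proposition 2, $\hat g_\delta$ is constant on $s=0$, and its gradient there is $O(\delta\chi)$. The twelve omitted residuals, divided by $\delta$, have norm $\chi+O(\|s\|)$. Hence

$$
\delta^{-2}(f-f^*)\ge c\|s\|^2-C\delta\chi\|s\|+\tfrac12(\chi-C\|s\|)_+^2,
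$$

with constants independent of $\delta$. For small $\delta$, the right side is at least $c'(\|s\|^2+\chi^2)$. The matching upper bound follows from the same estimates.

Now fix $\delta$. By (5), $f-f^*\asymp\|s\|^2+t^p$. In particular, the kernel of the Hessian of $f$ is tangent to $\Gamma$. The analytic Morse lemma with parameter $t$ transforms $f-f^*$ into $\|s\|^2+\psi(t)$, where $\psi(t)=\min_s(f-f^*)\asymp t^p$. An analytic change of $t$ makes $\psi=t^p$. ∎

### D. Proofs of Theorem 2 and Proposition 3

Use the variables of $f$, the constraint values $c$ and the multipliers as coordinates. Since $\mathcal J=f$ when $c=0$, we can write $\mathcal J=f+\sum_i\langle\mathcal H_i,c_i\rangle$ with $\mathcal H_i$ analytic in the primal variables. The analytic change of variables $\Lambda_i'=\Lambda_i+\mathcal H_i+\beta_ic_i/2$ gives

$$\mathcal L=f+\langle\Lambda',c\rangle. \tag{10}$$

*Theorem 2.* By Theorem 1 and (10), $\mathcal L=f^*+t^p+\mathcal B(s)$, where $s$ now includes $(c,\Lambda')$ and $\mathcal B$ is nondegenerate. Thus

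$$\|\nabla\mathcal L\|\asymp|t|^{p-1}+\|s\|. \tag{11}$$

This gives the exponent $1-1/p$, and restriction to $s=0$ excludes every smaller one. The function $\mathcal L_R^{3s}$ adds positive multiples of $\|U_i-\tilde U_i\|^2$ and $\|V_i-\tilde V_i\|^2$, with new variables $\tilde U_i,\tilde V_i$. This only enlarges the nondegenerate form $\mathcal B$. ∎

*Proposition 3.* We use two published local inequalities.

- *Gabrielov [16]; see also [17].* Let $F$ be Pfaffian in $m$ variables, with a chain of length at most $m$ and all degrees bounded by an absolute constant. Near any zero, $|F|\ge c\,\mathrm{dist}(\cdot,F^{-1}(0))^\kappa$ for some $\kappa\le2^{O(m^2)}$.
- *Bochnak–Łojasiewicz [18].* An analytic $f$ satisfies $|f(x)-f(x^*)|\le C\|x-x^*\|\,\|\nabla f(x)\|$ near $x^*$.

For sigmoid and tanh, the entries of the matrices $\sigma(W_iV_{i-1})$ form a Pfaffian chain of degree 3. The function $\|\nabla f\|^2$ has degree at most 8 in this chain and the variables. At an isolated critical point, the first inequality gives $\|x-x^*\|\le C\|\nabla f\|^{2/\kappa}$. The second then gives the KL exponent $\kappa/(\kappa+2)$ for $f$. By (10), $\mathcal L$ has the exponent $\max\{1/2,\kappa/(\kappa+2)\}$. ∎

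### E. Proof of Lemma 1

By (b), (c) and (11), $E_{k+1}\le t_{k+1}^p+C(E_k-E_{k+1})$. Hence, for a fixed $\varrho\in(0,1)$,

$$E_{k+1}\le\varrho E_k+(1-\varrho)t_{k+1}^p. \tag{12}$$

*An invariant region.* Fix a small $\epsilon>0$. We claim that, for small $\eta$, the iterates stay in the given neighborhood and

$$t_k\ne0,\qquad E_k\le\min\{\epsilon t_k^2,\epsilon^3\}\qquad(k\ge1).$$

At the start, $\|\nabla\mathcal L(\Psi^0)\|\le C\eta|t_0|$. By (a), $t_1/t_0=1+O(\eta)$ and $\|s_1\|\le C\eta|t_0|$. By (c), $E_1\le C\eta^2t_1^2$, which proves the claim for $k=1$.

Suppose that it holds up to $k$. By (b), (c) and (11),

$$|t_{k+1}/t_k-1|\le C\sqrt\epsilon,\qquad \|s_{k+1}\|\le C\epsilon^{3/2},\qquad t_{k+1}^p\le E_{k+1}\le\epsilon^3.$$

So $\Psi^{k+1}$ stays in the neighborhood. Since $p\ge4$, inequality (12) gives

$$E_{k+1}/t_{k+1}^2\le\varrho(1+C\sqrt\epsilon)\epsilon+\epsilon^{3/2}\le\epsilon.$$

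This proves the claim.

*Upper bound.* The ratios $\pi_k=E_k/t_k^p\ge1$ satisfy

$$\pi_{k+1}\le\varrho(t_k/t_{k+1})^p\pi_k+1-\varrho. \tag{13}$$

For small $\epsilon$ they are therefore bounded. By (b) and (11), $E_k-E_{k+1}\ge cE_k^{2-2/p}$. By convexity, $E_k^{-(1-2/p)}$ increases by at least a positive constant at each step. Thus $|t_k|=O(k^{-1/(p-2)})$.

Moreover, $|t_{k+1}-t_k|\le C|t_k|^{p/2}$, so $t_{k+1}/t_k\to1$. Then (13) gives $\pi_k\to1$. It follows that $E_k-E_{k+1}=o(t_k^p)$, and (b) gives $\|s_k\|^2=o(t_k^p)$.

*Lower bound.* For large $m$, let $k<m$ be the last index with $|t_k|\ge2|t_m|$. Then $|t_k|\le4|t_m|$. By the Cauchy–Schwarz inequality and (b),

$$
t_m^2\le(t_k-t_m)^2\le Cm\sum_{j=k}^{m-1}\|\Psi^{j+1}-\Psi^j\|^2\le CmE_k\le Cm\,t_m^p.
$$

Hence $|t_m|\ge cm^{-1/(p-2)}$. ∎

### F. Proofs of Theorems 3 and 4

It suffices to verify (a)–(c) near $\Psi^*$. Lemma 1 then gives (6), including the statement for $W_N$, because the $t$-axis is tangent to $\Gamma$ and $W_N'(0)\ne0$.

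*Condition (a).* The subproblems without a proximal term are strongly convex quadratics. The $U_i$-subproblems are globally strongly convex for large $\beta_i$, since $\sigma,\sigma',\sigma''$ are bounded and $V$ is near its limit.

Each proximal subproblem of the two-splitting method consists of the proximal term and nonnegative ridge and slack terms. Near $\Psi^*$, its value at the current block is $O(\delta^2)$. Every global minimizer therefore lies within $O(\delta)$ of the current block. On that ball the slacks are $O(\delta)$, so the Hessian is at least $(\underline\omega-O(\delta))I$. The subproblem is strongly convex there when $\delta$ is small.

In all cases, a block moves by at most a constant times the corresponding partial gradient of $\mathcal L$ just before its update. The dual step is $\beta_i\nabla_{\Lambda_i}\mathcal L$. Since $\nabla\mathcal L$ is locally Lipschitz, induction over the blocks gives (a).

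Just after a primal update, the corresponding partial gradient is either zero or $-\omega$ times the step. Also, $c_i^{k+1}=(\Lambda_i^{k+1}-\Lambda_i^k)/\beta_i$. Hence

$$\|\nabla\mathcal L(\Psi^{k+1})\|\le C\|\Psi^{k+1}-\Psi^k\|. \tag{14}$$

Finally, let $\Delta_k$ be the norm of the full primal step from $k$ to $k+1$. The primal updates decrease $\mathcal L$ by at least $c_0\Delta_k^2$, where $c_0=\frac12\min\{\lambda,\mu,\underline\omega,1\}$. The remaining estimates are local versions of the descent arguments in [1].

*Two-splitting.* Write $\beta=\beta_N$ and $E_k=\mathcal L(\Psi^k)-f^*$. The updates of $V_N$ and $\Lambda_N$ give $\Lambda_N^k=V_N^k-Y$ for $k\ge1$. Together, these two updates decrease $\mathcal L$ by

$$\Big(\frac{1+\beta}2-\frac1\beta\Big)\|V_N^{k+1}-V_N^k\|^2.$$

The coefficient is positive for $\beta>1$. With the decrease from the other blocks and (14), this proves (b). At the iterates with $k\ge1$, we have $\mathcal L=f+\frac{\beta-1}2\|c_N\|^2$. Since $f-f^*\ge t^p$, this proves (c).

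*Three-splitting.* The optimality conditions give $\Lambda_N^{k+1}=V_N^{k+1}-Y$ and

$$
\Lambda_i^{k+1}=\mu\,\sigma'(U_i^{k+1})\odot\big(V_{i-1}^{k+1}+\sigma(U_i^{k+1})-V_i^k\big)+\omega_i^k(U_i^{k+1}-U_i^k).
$$

Consequently, with constants independent of the $\beta_i$,

$$
\Lambda^{k+1}=\nabla_{(U,V_N)}\mathcal J(\Psi^{k+1})+O(\Delta_k),\qquad \|\Lambda^{k+1}-\Lambda^k\|\le C(\Delta_k+\Delta_{k-1}), \tag{15}
$$

the second estimate for $k\ge1$. Put $E_k=\mathcal L(\Psi^k)-f^*+\frac{c_0}2\Delta_{k-1}^2$. The dual step raises $\mathcal L$ by $\sum_i\|\Lambda_i^{k+1}-\Lambda_i^k\|^2/\beta_i$. For large $\beta_i$, it follows that

$$E_k-E_{k+1}\ge\frac{c_0}4(\Delta_k^2+\Delta_{k-1}^2).$$

With (14) and (15), this proves (b).

The function $f$ is $\mathcal J$ with $(U,V_N)$ shifted by $c$. Taylor's formula therefore gives

$$
\mathcal L-f\ge\langle\Lambda-\nabla_{(U,V_N)}\mathcal J,\,c\rangle+\tfrac12\big(\min_i\beta_i-C\big)\|c\|^2.
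$$

By (15), the right side at $\Psi^k$ is at least $-\frac{c_0}2\Delta_{k-1}^2$ for large $\beta_i$. Thus $E_k\ge f-f^*\ge t_k^p$. The upper bound in (c) holds by the definition of $E_k$. ∎

## REFERENCES

[1] J. Xu, Y. Li, and W. Xing, "ADMM algorithms for residual network training: Convergence analysis and parallel implementation," arXiv:2310.15334.

[2] K. He, X. Zhang, S. Ren, and J. Sun, "Deep residual learning for image recognition," in *Proc. CVPR*, 2016.

[3] M. Á. Carreira-Perpiñán and W. Wang, "Distributed optimization of deeply nested systems," in *Proc. AISTATS*, 2014.

[4] J. Zeng, T. T.-K. Lau, S.-B. Lin, and Y. Yao, "Global convergence of block coordinate descent in deep learning," in *Proc. ICML*, 2019.

[5] J. Zeng, S.-B. Lin, Y. Yao, and D.-X. Zhou, "On ADMM in deep learning: Convergence and saturation-avoidance," *J. Mach. Learn. Res.*, vol. 22, 2021.

[6] J. Xu, C. Bao, and W. Xing, "Convergence rates of training deep neural networks via alternating minimization methods," arXiv:2208.14318.

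[7] H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," *Math. Program.*, vol. 116, 2009.

[8] C. Josz and W. Ouyang, "Computing Kurdyka–Łojasiewicz exponents via composition and symmetry," arXiv:2602.22553.

[9] A. Elhishi, C. Roux, and A. d'Aspremont, "Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization," arXiv:2612.01289.

[10] P. Chen, R. Jiang, and P. Wang, "Error bound analysis for the regularized loss of deep linear neural networks," arXiv:2502.11152.

[11] N. Bottman, Y. Cooper, and A. Lerario, "How regularization affects the geometry of loss functions," arXiv:2307.15744.

[12] O. Shamir, "Exponential convergence time of gradient descent for one-dimensional deep linear neural networks," arXiv:1809.08587.

[13] J. Kollár, "An effective Łojasiewicz inequality for real polynomials," *Period. Math. Hungar.*, vol. 38, 1999.

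[14] T. Ding, D. Li, and R. Sun, "Sub-optimal local minima exist for neural networks with almost all non-linear activations," arXiv:1911.01413.

[15] C. Fefferman, "Reconstructing a neural net from its output," *Rev. Mat. Iberoamericana*, vol. 10, 1994.

[16] A. Gabrielov, "Multiplicities of Pfaffian intersections, and the Łojasiewicz inequality," *Selecta Math.*, vol. 1, 1995.

[17] A. Gabrielov and N. Vorobjov, "Complexity of computations with Pfaffian and Noetherian functions," in *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*, Kluwer, 2004.

[18] J. Bochnak and S. Łojasiewicz, "A converse of the Kuiper–Kuo theorem," in *Proc. Liverpool Singularities Symposium I*, Lecture Notes in Math., vol. 192, Springer, 1971.
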